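# Pilot-Aided Compressed Sensing in Wireless Sensor Networks of Unknown Topology: Consensus Error beyond the Second Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract—** A sink that queries $L$ of $N$ sensors after $I$ consensus iterations must allow for the disagreement left in the network. For compressed sensing without position information, the known denoising parameter has a consensus term of order $N^3\lambda_2^{2I}/L$, so additional queries leave the exponent unchanged. We keep the consensus iteration, append random pilots to the packets, and let the sink fit its combining weights to them. On every connected graph, $O(L\log N)$ pilots and adaptive polling through cost-free sink broadcasts replace $\lambda_2$ by $\lambda_{L+1}$, with a prefactor exponential in $L$, or by the geometric mean of $|\lambda_2|,\dots,|\lambda_{L+1}|$, with a polynomial prefactor. The first rate is optimal among linear combinations on cycles of prime length. With uniformly random queries, $O(L)$ pilots give $\lambda_{r+1}$ under a coherence condition on the first $r$ eigenvectors. For random geometric networks of radius $R\ge C\sqrt{\log N/N}$ and $C\log N\le L\le R^{-2}$ random queries, $O(\log^3N)$ pilots and a coarse location index from each queried sensor lower the number of iterations from order $R^{-2}\log N$ to $O(\log^2N/(LR^2))$. For this iteration and finite-precision packets, the latter is optimal over all decoders up to logarithmic factors.

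## I. INTRODUCTION

Large wireless sensor networks (WSNs) produce more measurements than can conveniently be sent to a sink. When the sensed field is sparse in a known basis, compressed sensing (CS) reduces the task to delivering a few random projections [1]. These can be pre-distributed by consensus, after which the sink queries a small number of sensors [2]. Lindberg, Graell i Amat, and Wymeersch [3] combined this idea with interpolation onto a fixed grid, so that the sink needs no sensor positions. Their main theorem gives the denoising parameter for reconstruction from $L$ packets after $I$ iterations.

Earlier work on the error left by finitely many iterations falls into three groups. In the first, the sink averages the packets [3], [4], and the error is governed by the second eigenvalue $\lambda_2$ of the consensus matrix. The second group studies how fast individual nodes converge, for ratio consensus [5] or for accelerated iterations [6]. The third group concerns sampling on graphs. Linderman and Steinerberger [7] choose weights that flatten a diffused set of point masses. Steinerberger and Thomas [8] prove that a connected regular graph has a distribution on at most $L$ vertices from which the random walk converges at rate $|\lambda_{L+1}|$. Puy et al. [9] analyze random vertex samples through a coherence parameter.

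The first two groups do not convert additional queries into a faster exponential rate. The third group does, and [8] is the closest result to ours. Its vertices and weights, however, are computed from the eigenvectors of the graph, which a sink without position information does not have.

In this paper, we show that the sink can obtain suitable weights from pilots that undergo the same iteration as the data. The idea is related to calibration in survey sampling [10], coding vectors in packet headers [11], and sketched least squares [12]. We contribute (i) a rigorous replacement for [3, Th. 3], in which a higher eigenvalue takes the place of $\lambda_2$ and the sink computes the denoising parameter without knowing any eigenvalue; (ii) a bound of $O((N/L)^3\log N)$ iterations on every connected graph, for adaptively polled queries; (iii) upper and lower bounds for random geometric networks which show, under the conditions of Section VI-B, that $1/(LR^2)$ is the correct number of iterations up to logarithms, and is attained with polylogarithmically many pilots.

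*Notation:* Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or operator norm, $\mathbf 1$ is the all-one vector, and $\circ$ is the entrywise product. The $l$th largest singular value is $\sigma_l$. Logarithms are natural. Constants $C,C_0,C_1,\dots$ are positive and absolute unless another dependence is indicated.

## II. SYSTEM MODEL

We use the model of [3]. There are $N\ge3$ sensors, forming a connected undirected graph. The sink can address sensors by index but knows neither their positions nor the edges. Its broadcasts are free. A packet to the sink costs $C_{\rm glo}$ and a local transmission costs $C_{\rm loc}$.

Let $\hat{\boldsymbol x}$ contain the field values at $N_G$ fixed grid points. Interpolation produces $\hat{\boldsymbol z}=\hat{\boldsymbol x}+\boldsymbol m$, where $\hat z_k$ is held by a nonempty set $\mathcal K_k$ of sensors. In nearest neighbor sensing (NNS), $\mathcal K_k$ consists of the sensor $j(k)$ closest to grid point $k$. We allow any $\hat{\boldsymbol x}$ and $\boldsymbol m$ with
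$$\|\hat{\boldsymbol x}\|^2\le E_X,\qquad \|\boldsymbol m\|^2\le E_m,$$
where the sink knows $E_X$ and $E_m$. In [3], the role of $E_m$ is played by the mean NNS error $N_G\phi$.

The matrix $\boldsymbol A\in\mathbb R^{M\times N_G}$ has columns $\boldsymbol a_k$ and i.i.d. $\mathcal N(0,1/M)$ entries, drawn independently of the network and the field. Let $\mathcal N_i$ consist of sensor $i$ and its neighbors, and put $d_i=|\mathcal N_i|$. The consensus matrix has entries $P_{ij}=1/d_j$ for $i\in\mathcal N_j$ and zero otherwise. The states are
$$\boldsymbol\beta_i(0)=\sum_{k:\,i\in\mathcal K_k}\frac{\boldsymbol a_k\hat z_k}{|\mathcal K_k|},\qquad \boldsymbol\beta_i(t+1)=\sum_jP_{ij}\boldsymbol\beta_j(t).\tag{1}$$

Write $\boldsymbol D=\operatorname{diag}(d_i)$ and $\chi=\max_id_i/\min_id_i\le N/2$. The matrix $\boldsymbol S=\boldsymbol D^{-1/2}\boldsymbol P\boldsymbol D^{1/2}$ is symmetric. It has orthonormal eigenvectors $\boldsymbol\psi_l$ and eigenvalues $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_N|$. We set $\lambda_{N+1}=0$.

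*Goal:* After $I\ge1$ iterations, the sink receives one packet from each sensor in a set $\mathcal L$ of size $L$ and must estimate $\hat{\boldsymbol x}$ with a guaranteed error. The set $\mathcal L$ is not known while the iteration runs.

## III. COMPRESSED SENSING

### A. Basic Facts

Let $\boldsymbol T$ be an orthogonal sparsifying transform, $\boldsymbol\theta=\boldsymbol T\hat{\boldsymbol x}$, and $\boldsymbol\theta_K$ a best $K$-sparse approximation of $\boldsymbol\theta$. Given $\hat{\boldsymbol y}$, basis pursuit denoising (BPDN) returns a minimizer $\boldsymbol x^\star$ of $\|\boldsymbol{Tx}\|_1$ subject to $\|\boldsymbol{Ax}-\hat{\boldsymbol y}\|\le\varepsilon$. Let $0<\delta\le1/2$ and
$$M\ge C\big(K\log(eN_G/K)+\log(1/\delta)\big).\tag{2}$$
By [13], [14], with probability at least $1-\delta$, every pair $(\hat{\boldsymbol y},\varepsilon)$ with $\|\hat{\boldsymbol y}-\boldsymbol A\hat{\boldsymbol x}\|\le\varepsilon$ gives
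$$\|\hat{\boldsymbol x}-\boldsymbol x^\star\|\le C_0K^{-1/2}\|\boldsymbol\theta-\boldsymbol\theta_K\|_1+C_1\varepsilon.\tag{3}$$

We say that a matrix $\boldsymbol\Xi$ *embeds* a subspace if $\frac12\|\boldsymbol v\|\le\|\boldsymbol{\Xi v}\|\le\frac32\|\boldsymbol v\|$ on that subspace. The singular values of a standard Gaussian $p\times n$ matrix, $n\le p$, lie within $\sqrt n+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$ [15, Th. II.13]. Thus, if $\boldsymbol\Xi$ has $p$ rows and i.i.d. $\mathcal N(0,1/p)$ entries, then for a fixed subspace of dimension at most $p/16$,
$$\Pr\{\boldsymbol\Xi\text{ does not embed the subspace}\}\le2e^{-p/32}.\tag{4}$$

### B. Compressed Sensing with Ratio Consensus

In [3], a scalar $\alpha_i$ follows (1) with each $\boldsymbol a_k\hat z_k$ replaced by $1$. The sink draws $\mathcal L$ uniformly and forms $(N_G/L)\sum_{i\in\mathcal L}\boldsymbol\beta_i(I)/\alpha_i(I)$. For a confidence level $\mu$, [3, Th. 3] prescribes
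$$\varepsilon^2=\big(1+\mu\sqrt{2/M}\big)\big(N_G\phi+\eta_0^2(E_X+N_G\phi)\big),\qquad \eta_0^2=\frac{4N^3(N-L)}{L(N-1)}\lambda_2^{2I}.\tag{5}$$
The factor $\eta_0$ is our benchmark.

## IV. PROPOSED FRAMEWORK

The sink draws $\boldsymbol\Xi\in\mathbb R^{p\times N}$ with i.i.d. $\mathcal N(0,1/p)$ entries, independently of $\boldsymbol A$, and broadcasts it. Sensor $i$ takes column $i$ as its *pilot* $\boldsymbol\xi_i(0)$ and updates it by the iteration in (1). Its packet is $(\boldsymbol\beta_i(I),\boldsymbol\xi_i(I))$. We consider two ways of querying.

*Uniform queries:* As in [3], $\mathcal L$ is a uniformly random set of size $L$.

*Polled queries:* The sink rebroadcasts each pilot state it receives. The *score* of sensor $i$ is the distance from $\boldsymbol\xi_i(I)$ to the span of these states, which the sensor computes itself. The sink calls the sensors in turn, and a called sensor sends its packet if its score is at least a broadcast threshold. The threshold starts at $\sum_j\|\boldsymbol\xi_j(0)\|$ and is halved after each sweep without a reply. Since scores never increase, a replying sensor has at least half the largest score.

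Polling ends after $L$ packets, or earlier if $\boldsymbol\Xi\mathbf 1$ lies in the span of the received states. Until then some score is positive, because $\boldsymbol\Xi\mathbf 1=\sum_i\boldsymbol\xi_i(I)$. No other uplink transmissions occur.

In both cases the sink computes
$$\eta=2\min_{\boldsymbol c}\Big\|\sum_{i\in\mathcal L}c_i\boldsymbol\xi_i(I)-\boldsymbol\Xi\mathbf 1\Big\|,\qquad \hat{\boldsymbol y}=\sum_{i\in\mathcal L}c_i^\star\boldsymbol\beta_i(I),\tag{6}$$
where $\boldsymbol c^\star$ is a minimizer. It then runs BPDN with
$$\varepsilon(\eta)=\Big(1+\sqrt{2\log(1/\delta)/M}\Big)\Big(\sqrt{E_m}+\eta\big(\sqrt{E_X}+\sqrt{E_m}\big)\Big).\tag{7}$$

## V. WEIGHTED CONSENSUS

### A. Gains and Pilots

Let $\boldsymbol h_i^{\mathsf T}$ be row $i$ of $\boldsymbol P^I$. Since $\boldsymbol P$ is column stochastic, $\sum_i\boldsymbol h_i=\mathbf 1$. For $\boldsymbol c\in\mathbb R^N$ supported on $\mathcal L$, define
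$$\boldsymbol g(\boldsymbol c)=\sum_{i\in\mathcal L}c_i\boldsymbol h_i,\qquad \bar g_k(\boldsymbol c)=\frac1{|\mathcal K_k|}\sum_{j\in\mathcal K_k}g_j(\boldsymbol c),\qquad \Delta(\mathcal L)=\min_{\boldsymbol c}\|\boldsymbol g(\boldsymbol c)-\mathbf 1\|.$$
Here $\bar g_k$ is the gain with which $\hat z_k$ reaches the sink. The quantity $\Delta(\mathcal L)$ is the least gain error available to a sink that knows the graph.

**Lemma 1.** *Suppose that $\boldsymbol c$ and $\eta\ge\|\bar{\boldsymbol g}(\boldsymbol c)-\mathbf 1\|_\infty$ do not depend on $\boldsymbol A$. Then $\|\sum_ic_i\boldsymbol\beta_i(I)-\boldsymbol A\hat{\boldsymbol x}\|\le\varepsilon(\eta)$ with probability at least $1-\delta$.*

**Lemma 2.** *If $\boldsymbol\Xi$ embeds the span of $\mathbf 1$ and $\{\boldsymbol h_i:i\in\mathcal L\}$, then (6) satisfies $\|\boldsymbol g(\boldsymbol c^\star)-\mathbf 1\|\le\eta\le3\Delta(\mathcal L)$.*

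*Proof:* See Appendix A for both lemmas. ∎

### B. Convergence Rate

Let the columns of $\boldsymbol U\in\mathbb R^{N\times r}$ be an orthonormal basis for the span of $\boldsymbol D^{1/2}\boldsymbol\psi_1,\dots,\boldsymbol D^{1/2}\boldsymbol\psi_r$, and let $\boldsymbol u_i^{\mathsf T}$ be its rows. Following [9], define the coherence $\mu_r=N\max_i\|\boldsymbol u_i\|^2\ge r$.

**Lemma 3.** *For uniform queries, with probability at least $1-re^{-L/(8\mu_r)}$ there is a vector $\boldsymbol c$ supported on $\mathcal L$ with*
$$\|\boldsymbol c\|_1\le3N,\qquad\|\boldsymbol g(\boldsymbol c)-\mathbf 1\|^2\le\frac{2\chi N(N-L)}L\lambda_{r+1}^{2I}.$$

*Proof:* See Appendix B. ∎

Polling performs an approximately pivoted QR factorization of a matrix that no party knows. We can therefore adapt the classical exponential-factor bound for pivoted QR [16] and the determinant argument of [17] and [18, Th. 2.4]. Put $\bar\lambda_L=|\lambda_2\cdots\lambda_{L+1}|^{1/L}$ and
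$$\Lambda_L(I)=\min\big\{7^L|\lambda_{L+1}|^I,\ (\chi N)^{1/(2L)}\bar\lambda_L^{\,I}\big\}.$$

**Lemma 4.** *Suppose that $\boldsymbol\Xi$ embeds every subspace spanned by $\mathbf 1$ and $L$ of the vectors $\boldsymbol h_i$. Then polled queries give $\Delta(\mathcal L)\le6\sqrt\chi\,(N-L)\Lambda_L(I)$.*

*Proof:* See Appendix C. ∎

## VI. TRANSMISSION TO SINK AND RECONSTRUCTION

### A. Choice of Denoising Parameter

**Theorem 5.** *Consider any connected graph, any nonempty sets $\mathcal K_k$, $1\le L\le N$, $I\ge1$, and $M$ satisfying (2). In each case below, with probability at least $1-4\delta$, BPDN with (6) and $\varepsilon=\varepsilon(\eta)$ satisfies (3), and $\eta$ obeys the stated bound.*

*(a) For uniform queries, $p\ge32(L+\log(2/\delta))$, and any fixed $r$ with $L\ge8\mu_r\log(r/\delta)$,*
$$\eta^2\le\frac{18\chi N(N-L)}L\,\lambda_{r+1}^{2I}.\tag{8}$$

*(b) For polled queries and $p\ge32(L\log N+\log(2/\delta))$,*
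$$\eta\le18\sqrt\chi\,(N-L)\,\Lambda_L(I).\tag{9}$$

*Proof:* See Appendix D. ∎

When $\lambda_2\neq0$, the bound (8) is at most
$$\frac{9\chi}{2N}\Big(\frac{\lambda_{r+1}}{\lambda_2}\Big)^{2I}\eta_0^2 .$$
It thus improves the exponent whenever $|\lambda_{r+1}|<|\lambda_2|$, and gains a further factor of order $N$ when the degrees are comparable. Part (b) needs no coherence condition. It reaches the rate of [8] without regularity and without knowledge of the graph, although with a larger prefactor.

### B. Communication Cost Trade-off Analysis

*1) Arbitrary networks:* The eigenvalue bound of Lyons and Oveis Gharan [19] turns (9) into a guarantee that involves only $N$ and $L$.

**Corollary 6.** *On every connected graph, for $L\ge2$ and $0<\nu<1$, the bound (9) is at most $\nu$ once $I\ge C(N/L)^3\log(N/\nu)$.*

*Proof:* See Appendix E. ∎

For comparison, join two cliques of $N/3$ sensors by a path of $N/3$ sensors. A test function that is linear on the path shows that $1-|\lambda_2|=O(N^{-3})$. Hence $\eta_0\le1$ requires $I=\Omega(N^3\log N)$ for every $L\le N/2$.

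*2) Geometric networks:* In the *geometric model*, the positions are i.i.d. uniform in the unit square, and sensors within distance $R$ are neighbors, where
$$400\log N/N\le R^2\le1.$$
We use NNS, assume $M\le N_G\le N$, and take the grid to be a square lattice in the unit square with spacing at least $1/(2\sqrt{N_G})$.

Divide the square into $n^2$ equal tiles, $n=\lceil\sqrt5/R\rceil$, and put $b=N/n^2$. A placement is *balanced* if each tile contains between $b/2$ and $2b$ sensors.

**Lemma 7.** *In the geometric model, the placement is balanced with probability at least $1-1/N$. For a balanced placement, the graph is connected, $\chi\le400$, and $1-\lambda_2^2\le CR^2$. Moreover, for every integer $t\ge1$ there is an $r$ with*
$$|\lambda_{r+1}|\le e^{-1/t},\qquad\mu_r\le C_2\big(1+1/(tR^2)\big).$$

*Proof:* See Appendix F, which uses the Nash inequality method [20]. ∎

The number of pilots in Theorem 5 grows with $L$. In the geometric model we avoid this by reusing pilot coordinates in distant regions, as cellular systems do [21]. Fix $\gamma\ge1$ and set
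$$\omega=N^{-\gamma-3},\qquad W=R\Big(1+\sqrt{2I\log(40N/\omega)}\Big).$$
Divide the square into equal *zones*, with $\max\{1,\lfloor1/W\rfloor\}$ zones per side. Give each zone one of nine colors, according to its row and column modulo 3.

Each grid point $k$ now has an independent pilot $\boldsymbol\zeta_k\in\mathbb R^p$ with i.i.d. $\mathcal N(0,1/p)$ entries. Every sensor keeps nine slots of length $p$, initially zero. Sensor $j(k)$ adds $\boldsymbol\zeta_k$ to the slot for the color of the zone containing $k$, and all slots follow the iteration in (1). A queried sensor sends its zone index, $\boldsymbol\beta_i(I)$, and its slots, with all real entries rounded to the nearest multiple of $\omega$.

Let $\mathcal L_Z$ be the set of queried sensors in zone $Z$ or a zone touching it. Let $\boldsymbol\xi_i^Z$ be the received slot of sensor $i$ with the color of $Z$. The sink minimizes
$$J(\boldsymbol c)=\Big(\sum_Z\Big\|\sum_{i\in\mathcal L_Z}c_i\boldsymbol\xi_i^Z-\sum_{k\in Z}\boldsymbol\zeta_k\Big\|^2\Big)^{1/2}\quad\text{subject to }\|\boldsymbol c\|_1\le3N,\tag{10}$$
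and uses the minimizer $\boldsymbol c^\star$ to form $\hat{\boldsymbol y}$ from the rounded data.

**Theorem 8.** *For each $\gamma\ge1$ there are constants $C_\gamma,C'_\gamma$ such that the following holds in the geometric model for all sufficiently large $N$. Let $1/N\le\delta\le1/2$, assume (2), and use uniform queries with*
$$C_\gamma\log(L/\delta)\le L\le R^{-2},\qquad I=\Big\lceil\frac{C_\gamma\log(L/\delta)\log N}{LR^2}\Big\rceil,\qquad p=\lceil C'_\gamma\log^3N\rceil.$$
*With probability at least $1-\delta-3/N$ over positions, pilots, and queries, $\|\bar{\boldsymbol g}(\boldsymbol c^\star)-\mathbf 1\|\le N^{-\gamma}$. On this event, for each admissible $(\hat{\boldsymbol x},\boldsymbol m)$, BPDN with $\varepsilon=\varepsilon(N^{-\gamma})+N^{-\gamma}$ satisfies (3) with probability at least $1-2\delta$ over $\boldsymbol A$.*

*Proof:* See Appendix G. ∎

By Lemma 7, for small $R$ the benchmark needs $I=\Omega(R^{-2}\log N)$ merely to reach $\eta_0\le1$. Theorem 8 therefore saves a factor of order $L/\log(L/\delta)$. The next result shows that little more can be saved, even by a nonlinear decoder that knows every position.

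**Theorem 9.** *In the geometric model, fix a balanced placement, any $L$ sensors, and any orthogonal $\boldsymbol T$. Let $0<E_m\le1$ and $N_G\ge4L/E_m$. A decoder receives their states $\boldsymbol\beta_i(I)$ rounded to multiples of $\omega$, together with $\boldsymbol A$ and any information that does not depend on $(\hat{\boldsymbol x},\boldsymbol m)$. Suppose that it achieves $\|\hat{\boldsymbol x}-\boldsymbol x^\star\|<1/2$ with probability at least $2/3$ whenever $\boldsymbol T\hat{\boldsymbol x}$ is $1$-sparse, $\|\hat{\boldsymbol x}\|\le1$, and $\|\boldsymbol m\|^2\le E_m$. Then, for a constant $c_\gamma>0$ depending only on $\gamma$,*
$$I\ge\frac{c_\gamma E_m}{LR^2\log N}.$$

*Proof:* See Appendix H. ∎

On the event in Theorem 8, our sink meets this requirement when $\delta\le1/6$ and $E_m$ is a small absolute constant. The two bounds on $I$ then differ by a factor $O(\log^3N)$.

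*3) Local and global communication:* The cost considered in [3] is $C_{\rm glo}L+C_{\rm loc}NI$. Suppose that $L_0=\lceil R^{-1}\sqrt{NC_{\rm loc}/C_{\rm glo}}\rceil$ lies in the range of Theorem 8. Taking $L=L_0$ gives a cost of $C_{\rm glo}L_0$ times a polylogarithmic factor, even if the longer packets are charged proportionally. Reaching $\eta_0\le1$ in (5) costs $\Omega(C_{\rm glo}\min\{N,L_0^2\log N\})$ for every $L$.

## VII. RESULTS AND DISCUSSION

### A. Evaluation of Bounds

*1) Averaging:* A sharper analysis of the rule in [3] could not give our exponents. On a regular graph with one grid value per sensor, that rule uses $c_i=N/L$ on $\mathcal L$. The vector $\boldsymbol c$ has mean $\mathbf 1$, and its covariance is $\frac{N(N-L)}{L(N-1)}$ times the projection onto $\mathbf 1^\perp$. Hence
$$\mathbb E\|\boldsymbol g(\boldsymbol c)-\mathbf 1\|^2=\frac{N(N-L)}{L(N-1)}\sum_{l\ge2}\lambda_l^{2I}.$$

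We also note that (5) is only an approximation, since the ratios $\boldsymbol\beta_i/\alpha_i$ do not preserve their mean. On the path $1$–$2$–$3$ with $\mathcal K_1=\{1\}$, $\mathcal K_2=\{2\}$, $I=1$, and $L=3$, the rule in [3] returns $\frac45\boldsymbol a_1\hat z_1+\frac65\boldsymbol a_2\hat z_2$, although $\eta_0=0$.

*2) Arbitrary weights:* The rate $|\lambda_{L+1}|$ in (9) cannot be improved in general.

**Proposition 10.** *On a cycle of prime length $N$, there is $\kappa_N>0$ such that $\Delta(\mathcal L)\ge\kappa_N|\lambda_{L+1}|^I$ for every set of $L<N$ sensors and every $I\ge1$.*

*Proof:* See Appendix I. ∎

### B. Scope of the Results

We improve the consensus term of (5) and leave the interpolation error unchanged. Theorem 5 assumes exact real packets, as does [3], and polling makes heavy use of free broadcasts. Theorem 8 tolerates rounding on the uplink but uses the zones of the queried sensors. Theorem 9 concerns the final states of (1), and does not cover other local protocols such as clustering [4] or acceleration [6].

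## VIII. CONCLUSION

Pilots allow a sink that does not know the network to combine unconverged consensus states almost as well as a sink that does. Additional queries then improve the exponent of the consensus error, on every connected graph under polling and under a coherence condition for uniform queries. In the geometric model, and within the ranges of Theorems 8 and 9, the required number of iterations is inversely proportional to the number of queries up to logarithmic factors. The exact power of the logarithm remains open.

## APPENDIX

### A. Proofs of Lemmas 1 and 2

By (1), $\sum_ic_i\boldsymbol\beta_i(I)=\sum_jg_j\boldsymbol\beta_j(0)=\boldsymbol A(\bar{\boldsymbol g}\circ\hat{\boldsymbol z})$. The perturbation is therefore $\boldsymbol{Aw}$, where $\boldsymbol w=\boldsymbol m+(\bar{\boldsymbol g}-\mathbf 1)\circ\hat{\boldsymbol z}$ does not depend on $\boldsymbol A$ and
$$\|\boldsymbol w\|\le\sqrt{E_m}+\eta(\sqrt{E_X}+\sqrt{E_m}).$$
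The norm of a standard Gaussian vector in $\mathbb R^M$ exceeds $\sqrt M+u$ with probability at most $e^{-u^2/2}$. Taking $u=\sqrt{2\log(1/\delta)}$ proves Lemma 1.

Since $\boldsymbol\xi_i(I)=\boldsymbol\Xi\boldsymbol h_i$, the residual in (6) is $\boldsymbol\Xi(\boldsymbol g(\boldsymbol c)-\mathbf 1)$. For every $\boldsymbol c$ supported on $\mathcal L$, the embedding gives
$$\|\boldsymbol g(\boldsymbol c^\star)-\mathbf 1\|\le\eta\le2\|\boldsymbol\Xi(\boldsymbol g(\boldsymbol c)-\mathbf 1)\|\le3\|\boldsymbol g(\boldsymbol c)-\mathbf 1\|.$$
This proves Lemma 2.

### B. Proof of Lemma 3

We use the matrix Chernoff bound [22, Th. 2.2]. Suppose that positive semidefinite $r\times r$ matrices of norm at most $B$ are sampled without replacement, and that the mean of their sum has least eigenvalue $y$. Then the least eigenvalue of the sum exceeds $y/2$ except with probability at most $r(2/e)^{y/(2B)}\le re^{-y/(8B)}$.

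Apply this to $\boldsymbol G=\sum_{i\in\mathcal L}\boldsymbol u_i\boldsymbol u_i^{\mathsf T}$, with $y=L/N$ and $B=\mu_r/N$. With the stated probability, all eigenvalues of $\boldsymbol G$ are at least $s=L/(2N)$.

Let $\boldsymbol q=\sum_{i\notin\mathcal L}\boldsymbol u_i$. The rows of $\boldsymbol U$ outside $\mathcal L$ form a matrix of squared norm at most $1-s$, so $\|\boldsymbol q\|^2\le(1-s)(N-L)$. Define $v_i=\boldsymbol u_i^{\mathsf T}\boldsymbol G^{-1}\boldsymbol q$ on $\mathcal L$ and $v_i=-1$ elsewhere. Then
$$\boldsymbol U^{\mathsf T}\boldsymbol v=\mathbf 0,\qquad\|\boldsymbol v\|^2=N-L+\boldsymbol q^{\mathsf T}\boldsymbol G^{-1}\boldsymbol q\le(N-L)/s.$$
The vector $\boldsymbol c=\mathbf 1+\boldsymbol v$ is supported on $\mathcal L$, and $\|\boldsymbol c\|_1\le L+\sqrt L\|\boldsymbol v\|\le3N$. Finally,
$$\boldsymbol g(\boldsymbol c)-\mathbf 1=\boldsymbol D^{-1/2}\boldsymbol S^I\boldsymbol D^{1/2}\boldsymbol v,$$
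and $\boldsymbol D^{1/2}\boldsymbol v$ is orthogonal to $\boldsymbol\psi_1,\dots,\boldsymbol\psi_r$. Hence $\|\boldsymbol g(\boldsymbol c)-\mathbf 1\|^2\le\chi\lambda_{r+1}^{2I}\|\boldsymbol v\|^2$.

### C. Proof of Lemma 4

If polling stops early, then $\eta=0$, and Lemma 2 gives $\Delta(\mathcal L)=0$. Otherwise let $i_1,\dots,i_L$ be the replying sensors in order. Put
$$\mathcal H_l=\operatorname{span}\{\boldsymbol h_{i_1},\dots,\boldsymbol h_{i_l}\},\qquad\rho_l=\max_i\operatorname{dist}(\boldsymbol h_i,\mathcal H_{l-1}).$$
The $\rho_l$ are nonincreasing. From $\sum_i\boldsymbol h_i=\mathbf 1$ we obtain
$$\rho_1\ge N^{-1/2},\qquad\Delta(\mathcal L)\le(N-L)\rho_{L+1}.\tag{11}$$
We may assume that $\rho_{L+1}>0$, and let $i_{L+1}$ attain it.

At step $l\le L$, the embedding places the score of each sensor $i$ between $1/2$ and $3/2$ times $\operatorname{dist}(\boldsymbol h_i,\mathcal H_{l-1})$. The replying sensor has score at least $\rho_l/4$, and therefore distance at least $\rho_l/6$.

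Apply Gram–Schmidt to $\boldsymbol h_{i_1},\dots,\boldsymbol h_{i_{L+1}}$, and let the rows of the lower triangular matrix $\boldsymbol F$ be their coordinates. Then
$$F_{ll}\ge\rho_l/6,\qquad F_{L+1,L+1}=\rho_{L+1},\qquad|F_{jl}|\le\rho_l.$$
Since $\boldsymbol F$ has the singular values of a row submatrix of $\boldsymbol P^I=\boldsymbol D^{1/2}\boldsymbol S^I\boldsymbol D^{-1/2}$, we have $\sigma_l(\boldsymbol F)\le\sqrt\chi\,|\lambda_l|^I$. Taking determinants,
$$6^{-L}N^{-1/2}\rho_{L+1}^L\le\det\boldsymbol F\le\chi^{(L+1)/2}\bar\lambda_L^{\,IL}.\tag{12}$$

Next write $\boldsymbol F=\boldsymbol F_0\operatorname{diag}(F_{ll})$. The matrix $\boldsymbol F_0$ is unit lower triangular with entries bounded by $6$. Forward substitution gives $|[\boldsymbol F_0^{-1}]_{jl}|\le6\cdot7^{j-l-1}$ for $j>l$. All absolute row and column sums of $\boldsymbol F_0^{-1}$ are thus at most $7^L$, and so is its norm. Consequently,
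$$7^{-L}\rho_{L+1}/6\le\sigma_{L+1}(\boldsymbol F)\le\sqrt\chi\,|\lambda_{L+1}|^I.\tag{13}$$
Equations (12) and (13) give $\rho_{L+1}\le6\sqrt\chi\,\Lambda_L(I)$, and (11) completes the proof.

### D. Proof of Theorem 5

In case (a), $\mathcal L$ is independent of $\boldsymbol\Xi$ and $L+1\le p/16$. By (4), the hypothesis of Lemma 2 fails with probability at most $\delta$. The conclusion of Lemma 3 also fails with probability at most $\delta$. Outside these events, $\eta\le3\Delta(\mathcal L)$ gives (8).

In case (b), Lemma 4 involves at most $N^L$ subspaces, each of dimension at most $L+1\le p/16$. All are embedded except with probability at most $2N^Le^{-p/32}\le\delta$. Lemmas 2 and 4 then give (9).

In both cases $\mathcal L$, $\boldsymbol c^\star$, and $\eta$ are determined without $\boldsymbol A$, and
$$\|\bar{\boldsymbol g}(\boldsymbol c^\star)-\mathbf 1\|_\infty\le\|\boldsymbol g(\boldsymbol c^\star)-\mathbf 1\|\le\eta.$$
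Condition on the pilots and queries, and apply Lemma 1 and (3). Each adds at most $\delta$ to the failure probability.

### E. Proof of Corollary 6

By [19, Th. 1.1], the $k$th largest eigenvalue of the lazy simple random walk on a connected graph is at most $1-((k-1)/(20N))^3$. The Laplacians of that walk and of $\boldsymbol P^{\mathsf T}$ have Rayleigh quotients with the same numerator $\sum_{\text{edges }ij}(f_i-f_j)^2$. Their denominators are $\sum_i2(d_i-1)f_i^2$ and $\sum_id_if_i^2$, respectively. Since $d_i\le2(d_i-1)$, the min-max principle gives the same bound for the $k$th largest eigenvalue of $\boldsymbol P$.

For odd $t$, the inequality $\operatorname{tr}\boldsymbol P^t\ge0$ yields
$$\sum_l|\lambda_l|^t\le2\sum_{\lambda_l>0}\lambda_l^t\le2+2\int_0^\infty e^{-t(x/(20N))^3}\,dx\le2+40Nt^{-1/3}.$$
Let $t$ be the least odd integer that is at least $(160N/L)^3$. By the arithmetic–geometric mean inequality,
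$$\bar\lambda_L^{\,t}\le(1+40Nt^{-1/3})/L\le3/4.$$
Thus (9) is at most $18N^2(3/4)^{I/t}$, which proves the claim.

### F. Proof of Lemma 7

Since $n\le4/R$, we have $b\ge25\log N$. By Chernoff's bound, the placement is unbalanced with probability at most $2n^2e^{-b/8}\le1/N$.

Assume that it is balanced. Sensors in the same tile or in edge-adjacent tiles are neighbors, so the graph is connected. A disc of radius $R$ meets at most $100$ tiles. Hence $b/2\le d_i\le200b$ and $\chi\le400$.

For $\boldsymbol f\in\mathbb R^N$ and a set $X$ of sensors, let $f_X$ be the mean of $\boldsymbol f$ on $X$ and $V(X)=\sum_{j\in X}(f_j-f_X)^2$. The function $V$ is monotone under inclusion. With $\|\boldsymbol f\|_d^2=\sum_jd_jf_j^2$, expanding the squares gives
$$\mathcal E(\boldsymbol f):=\|\boldsymbol f\|_d^2-\|\boldsymbol P^{\mathsf T}\boldsymbol f\|_d^2=\sum_iV(\mathcal N_i).$$

First let $\boldsymbol f$ be the horizontal coordinate minus its $d$-weighted mean. Then $\mathcal E(\boldsymbol f)\le200bNR^2$. Also $|f_j|\ge1/6$ on either the leftmost or the rightmost $\lfloor n/3\rfloor$ columns of tiles, so $\|\boldsymbol f\|_d^2\ge bN/C$. It follows that $1-\lambda_2^2\le\mathcal E(\boldsymbol f)/\|\boldsymbol f\|_d^2\le CR^2$.

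Now let $\boldsymbol f$ be arbitrary. If $B,B'$ are adjacent tiles, then $\mathcal N_i\supseteq B\cup B'$ for each $i\in B$. Each tile has at most four adjacent tiles, so, summing over unordered pairs,
$$\mathcal E(\boldsymbol f)\ge\frac b4\sum_{B\sim B'}V(B\cup B')\ge\frac b4\sum_{B\sim B'}\Big(V(B)+V(B')+\frac b4(f_B-f_{B'})^2\Big).$$

For an integer $1\le q\le n$, partition the tiles into rectangular blocks $Y$ with sides of between $q$ and $2q$ tiles. The Laplacian of such a rectangular lattice has spectral gap at least $2-2\cos(\pi/(2q))\ge q^{-2}$. Applying this to the tile means in each block,
$$\sum_YV(Y)\le\sum_BV(B)+2bq^2\sum_{B\sim B'}(f_B-f_{B'})^2\le\frac{32q^2}b\mathcal E(\boldsymbol f).$$
Each block has at least $bq^2/2$ sensors, and $\|\boldsymbol f\|^2=\sum_Y(V(Y)+|Y|f_Y^2)$. Therefore
$$\|\boldsymbol f\|_d^2\le6400\,q^2\mathcal E(\boldsymbol f)+400\,q^{-2}\|\boldsymbol f\|_1^2.\tag{14}$$

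Let $\boldsymbol e_i$ be a unit coordinate vector and $\boldsymbol f_t=(\boldsymbol P^{\mathsf T})^t\boldsymbol e_i/d_i$. This vector is nonnegative with $d$-weighted sum $1$, so $\|\boldsymbol f_t\|_1\le2/b$. The sequence
$$v_t=b^2\|\boldsymbol f_t\|_d^2=b^2[\boldsymbol S^{2t}]_{ii}/d_i$$
is nonincreasing, and $v_1=b^2\sum_{j\in\mathcal N_i}1/(d_jd_i^2)\le4$. With $C_3=6400$, (14) gives
$$v_t\le C_3q^2(v_t-v_{t+1})+C_3/q^2.$$

While $v_t>2C_3/q^2$, this implies $v_{t+1}\le(1-1/(2C_3q^2))v_t$. Passing from $8C_3/q^2$ to $2C_3/q^2$ therefore takes at most $4C_3q^2$ steps. Taking $q=1,2,4,\dots$ in turn, we find $v_t\le2C_3/q^2$ for every power of two $q\le n$ and all $t\ge7C_3q^2$. Thus $v_t\le C(1/t+1/n^2)$ for all $t\ge1$, and
$$N[\boldsymbol S^{2t}]_{ii}\le C\big(1+1/(tR^2)\big).$$

Finally, let $r$ count the eigenvalues of modulus at least $e^{-1/t}$. The number $\|\boldsymbol u_i\|^2$ is the maximum of $w_i^2/\|\boldsymbol w\|^2$ over the range of $\boldsymbol U$. Writing $\boldsymbol w=\boldsymbol D^{1/2}\boldsymbol\psi$ with $\boldsymbol\psi$ in the span of $\boldsymbol\psi_1,\dots,\boldsymbol\psi_r$, we get
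$$\|\boldsymbol u_i\|^2\le\chi\sum_{l\le r}\psi_l(i)^2\le\chi e^2[\boldsymbol S^{2t}]_{ii}.$$
This is the claimed bound on $\mu_r$.

### G. Proof of Theorem 8

*Locality:* Assume that the placement is balanced, and put $H_{ik}=[\boldsymbol P^I]_{i,j(k)}$, so that $\bar g_k=\sum_ic_iH_{ik}$. The Carne–Varopoulos bound [23, Th. 13.4] states that $[\boldsymbol P^I]_{ij}\le2\sqrt{d_i/d_j}\,e^{-\ell^2/(2I)}$ when $i$ and $j$ are $\ell$ hops apart. Since no tile is empty, sensor $j(k)$ is within distance $R$ of grid point $k$. Hence
$$H_{ik}\le\omega/N\quad\text{if sensor $i$ is at distance at least $W$ from grid point $k$.}\tag{15}$$

*Existence of good weights:* Take $C_\gamma=(\gamma+3)(16C_2+2)$ and $t=\lceil16C_2\log(L/\delta)/(LR^2)\rceil$. Since $LR^2\le1$, we have $I\ge(\gamma+3)t\log N$. Lemma 7 provides $r\le\mu_r\le L/(8\log(L/\delta))$ with $|\lambda_{r+1}|\le e^{-1/t}$. By Lemma 3, except with probability $\delta$, some $\boldsymbol c^\circ$ feasible for (10) satisfies
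$$\|\bar{\boldsymbol g}(\boldsymbol c^\circ)-\mathbf 1\|\le\sqrt{N_G}\,\|\boldsymbol g(\boldsymbol c^\circ)-\mathbf 1\|\le30N^{3/2}\omega.\tag{16}$$

*Zone residuals:* Before rounding, the residual of zone $Z$ in (10) is $\sum_kw_{Z,k}(\boldsymbol c)\boldsymbol\zeta_k$, where
$$w_{Z,k}(\boldsymbol c)=1_{\{k\text{ has the color of }Z\}}\sum_{i\in\mathcal L_Z}c_iH_{ik}-1_{\{k\in Z\}}.$$
If there is more than one zone, each has side at least $W$. Queried sensors outside $\mathcal L_Z$ are then at distance at least $W$ from $Z$. Those in $\mathcal L_Z$ are at distance at least $W$ from every other zone of the same color.

By (15), for feasible $\boldsymbol c$, the entry $w_{Z,k}$ differs from $(\bar g_k-1)1_{\{k\in Z\}}$ by at most $3\omega$. There are at most $N$ zones and $N$ grid points, so
$$\Big|\Big(\sum_Z\|\boldsymbol w_Z(\boldsymbol c)\|^2\Big)^{1/2}-\|\bar{\boldsymbol g}(\boldsymbol c)-\mathbf 1\|\Big|\le3N\omega.\tag{17}$$

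*Embedding:* Each zone has side at most $2W$. Without conditioning on the placement, $|\mathcal L_Z|$ is binomial with mean at most $36LW^2=O_\gamma(\log^3N)$. For $C'_\gamma$ large enough, Chernoff's bound gives $|\mathcal L_Z|+1\le p/16$ for all zones, except with probability $1/N$.

As $\boldsymbol c$ varies, $\boldsymbol w_Z(\boldsymbol c)$ stays in a subspace of dimension at most $|\mathcal L_Z|+1$ that does not depend on the pilots. By (4), the matrix with columns $\boldsymbol\zeta_k$ embeds all these subspaces, except with probability $2Ne^{-p/32}\le1/N$.

*Conclusion:* For large $N$ we have $p\le N$, so rounding changes $J$ by at most $\sqrt N\cdot3N\sqrt p\,\omega/2\le\frac32N^2\omega$. Together with (17), this gives, for all feasible $\boldsymbol c$,
$$\tfrac12\|\bar{\boldsymbol g}(\boldsymbol c)-\mathbf 1\|-2N^2\omega\le J(\boldsymbol c)\le\tfrac32\|\bar{\boldsymbol g}(\boldsymbol c)-\mathbf 1\|+2N^2\omega.$$
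Using $J(\boldsymbol c^\star)\le J(\boldsymbol c^\circ)$ and (16),
$$\|\bar{\boldsymbol g}(\boldsymbol c^\star)-\mathbf 1\|\le90N^{3/2}\omega+8N^2\omega\le N^{-\gamma}$$
for large $N$. The excluded events, including an unbalanced placement, have total probability at most $\delta+3/N$.

The vector $\boldsymbol c^\star$ does not depend on $\boldsymbol A$, and rounding the data changes $\hat{\boldsymbol y}$ by at most $3N\sqrt M\,\omega/2\le N^{-\gamma}$. Lemma 1 and (3) finish the proof.

### H. Proof of Theorem 9

Suppose that $64LW^2\le E_m$. Let $\mathcal X$ be the set of grid points within distance $W$ of a queried sensor. By the grid spacing,
$$|\mathcal X|\le L(4W\sqrt{N_G}+1)^2\le32LW^2N_G+2L\le E_mN_G.$$
The restrictions to $\mathcal X$ of the $N_G$ rows of $\boldsymbol T$ have total squared norm $|\mathcal X|$. Some row $\boldsymbol v$ therefore satisfies $\|\boldsymbol v_{\mathcal X}\|^2\le E_m$, where $\boldsymbol v_{\mathcal X}$ equals $\boldsymbol v$ on $\mathcal X$ and zero elsewhere.

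Both $(\hat{\boldsymbol x},\boldsymbol m)=(\mathbf 0,\mathbf 0)$ and $(\boldsymbol v,-\boldsymbol v_{\mathcal X})$ are admissible. The first input gives zero states. For the second, $\hat{\boldsymbol z}$ vanishes on $\mathcal X$, so (15) yields
$$\mathbb E\sum_{i\in\mathcal L}\|\boldsymbol\beta_i(I)\|^2=\sum_{i\in\mathcal L}\sum_kH_{ik}^2\hat z_k^2\le\omega^2/N.$$
By Markov's inequality, all entries round to zero with probability at least $1-4/N$. This exceeds $2/3$, since the geometric model forces $N\ge400$.

Run the decoder on the two inputs with the same $\boldsymbol A$, side information, and internal randomness. With positive probability it succeeds on both and sees identical data. This is impossible, because $\|\boldsymbol v\|=1$. Hence $W^2>E_m/(64L)$, and the claim follows from $W^2=O_\gamma(R^2I\log N)$.

### I. Proof of Proposition 10

On the cycle, $\boldsymbol P$ is symmetric and circulant. Let $\boldsymbol\varphi_l$ be the unit Fourier vector with eigenvalue $\lambda_l$, so that $\boldsymbol\varphi_1=\mathbf 1/\sqrt N$. For $\boldsymbol c$ supported on $\mathcal L$,
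$$\|\boldsymbol g(\boldsymbol c)-\mathbf 1\|^2\ge\lambda_{L+1}^{2I}\sum_{l=1}^{L+1}|\langle\boldsymbol c-\mathbf 1,\boldsymbol\varphi_l\rangle|^2.$$
By Chebotarev's theorem, every square submatrix of the Fourier matrix of prime order is nonsingular [24]. The terms $l=2,\dots,L+1$ can therefore all vanish only if $\boldsymbol c=\mathbf 0$, in which case the first term equals $N$.

The sum is a least-squares objective, so it attains its minimum. This minimum is positive and independent of $I$. Taking the smallest such minimum over the finitely many sets $\mathcal L$ defines $\kappa_N^2$.
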